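# Complexity of the Existence of Subgame-Perfect Secure Equilibria in Multi-Player Games

Claude

*Autonomous unpublished manuscript*

**Summary.** In a secure equilibrium (SE) of a multi-player game on a finite graph, deviations are deterred by retaliation, which need not be credible. Mizuno, Takata, and Seki showed that deciding whether an SE with a prescribed set of winners exists is in co-NP for Büchi, in NP for co-Büchi, and in PSPACE for Muller objectives. We determine the complexity of this problem when the equilibrium must be secure after every history. With the number of players as part of the input, it is NEXPTIME-complete for Büchi, parity, Streett, Rabin, and Muller objectives, even if only two of the players control states. It is EXPTIME-complete for co-Büchi objectives. The same results hold for deciding whether such an equilibrium exists at all.

**Key words:** multi-player game, secure equilibrium, subgame perfection, lower bound

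## 1. Introduction

Games on graphs model reactive systems whose components have separate objectives. A design of such a system is a tuple of strategies, and it is stable if no component wants to change its strategy.

In a *Nash equilibrium*, a player compares plays by her own objective only. In a *secure equilibrium* (SE), introduced by Chatterjee et al. [7], she also prefers to shrink the set of winners when this costs her nothing. An SE exists in every multi-player game with $\omega$-regular objectives [8]. Mizuno et al. [11] studied the *constrained SE existence problem*, in which the set of winners is prescribed. They obtained the upper bounds in Table 1 by reducing the problem to zero-sum games in which all the other players retaliate against a deviator.

The retaliating players may have no reason to carry out their threat. In Example 1 of [11], player 3 punishes player 1 by entering a sink where she herself loses, although another move would let her win. The standard remedy is to require an equilibrium after every history. For secure preferences this gives the *subgame-perfect secure equilibrium* (SPSE) of Brihaye et al. [3], who proved its existence in two-player quantitative reachability games.

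For Nash preferences, subgame perfection is inexpensive. In parity games a subgame-perfect equilibrium always exists [13], and constrained existence is NP-complete [2]. The work closest to ours is that of Bruyère et al. [5], who allow arbitrary preferences over an explicit list of payoffs, each defined by an automaton. They prove that constrained existence of a subgame-perfect equilibrium is EXPTIME-complete in that model. An $n$-player game has $2^n$ payoff profiles, so their theorem gives a doubly exponential algorithm for SPSE. Their lower bound uses payoffs and preferences designed for the reduction, and does not cover the present games.

This paper determines the complexity of the constrained SPSE existence problem. Table 1 lists the results. In particular, the problem for Büchi objectives is unconditionally outside NP and co-NP, so the co-NP bound of [11] cannot be extended to credible retaliation. The completeness results also hold when all players must win, when one designated player must win, and when there is no constraint.

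**Table 1.** Constrained existence, with the number of players as part of the input.

| | Büchi | co-Büchi | Parity, Streett, Rabin, Muller |
|---|---|---|---|
| SE, upper bound in [11] | co-NP | NP | PSPACE |
| SPSE, upper bound | NEXPTIME (Th. 2) | EXPTIME (Th. 3) | NEXPTIME (Th. 2) |
| SPSE, lower bound | NEXPTIME-hard (Th. 4) | EXPTIME-hard (Th. 5) | NEXPTIME-hard (Th. 4) |

The main lower bound forces an equilibrium to use exponentially many pairwise incomparable payoff profiles. Large antichains also underlie the NEXPTIME-hardness of Stackelberg–Pareto synthesis for reachability and parity objectives, although that problem is only NP-complete for Büchi objectives [4]. Here the antichain is forced by a player who deviates infinitely often.

## 2. Definitions

We write $[i,j]=\{i,\dots,j\}$. The set of elements that occur infinitely often in a sequence $\rho$ is $\mathit{inf}(\rho)$.

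### 2.1 Game Arena

An *arena* for the set of players $I=[1,n]$ is a triple $(S,(S_i)_{i\in I},E)$. The finite set $S$ of states is partitioned into the possibly empty sets $S_i$, and player $i$ *controls* the states in $S_i$. Every state has a successor under $E\subseteq S\times S$. A *history* is a nonempty finite path, and a *play* is an infinite path.

### 2.2 Winning Objectives

A *game* $\mathcal G$ consists of an arena and an objective for each player. A play $\rho$ satisfies

- the *Büchi* objective given by $B\subseteq S$ if $\mathit{inf}(\rho)\cap B\ne\emptyset$;
- the *co-Büchi* objective given by $C\subseteq S$ if $\mathit{inf}(\rho)\cap C=\emptyset$;
- the *Muller* objective given by a Boolean formula over $S$ if the formula holds when exactly the states in $\mathit{inf}(\rho)$ are true.

For the usual *parity*, *Streett*, and *Rabin* objectives we need only two facts. Each class includes the Büchi objectives, and each translates into Muller objectives in polynomial time.

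We identify a payoff profile with its set of winners. Thus $\mathit{Pay}(\rho)\subseteq I$, the *payoff* of $\rho$, is the set of players whose objective $\rho$ satisfies. It depends only on $Z=\mathit{inf}(\rho)$, and we also write it as $\mathit{Pay}(Z)$.

### 2.3 Strategies

A *strategy* of player $i$ maps each history ending in $S_i$ to a successor of its last state. A *strategy profile* $\Sigma$ consists of one strategy for each player. For a history $h$, let $\mathit{Out}_\Sigma(h)$ be the play from the last state of $h$ that results when everybody follows $\Sigma$ after $h$. Let $\mathit{Dev}_\Sigma^i(h)$ be the set of payoffs of those plays extending $h$ in which all players other than $i$ follow $\Sigma$ after $h$.

### 2.4 Subgame-Perfect Secure Equilibria

In this notation, the preference order of [11] is

$$v\prec_i u\iff i\in u\setminus v,\ \text{ or }\ \bigl((i\in u\Leftrightarrow i\in v)\text{ and }u\subsetneq v\bigr).$$

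It is irreflexive and transitive. Let ${\uparrow_i}v=\{u\mid v\prec_i u\}$, and let ${\uparrow_i}P=\bigcup_{v\in P}{\uparrow_i}v$ for a set $P$ of payoffs. A set $U$ of payoffs is *$i$-closed* if ${\uparrow_i}U\subseteq U$. Every set ${\uparrow_i}P$ is $i$-closed.

**Definition 1.** A profile $\Sigma$ is *secure after* $h$ if, for all $i\in I$,

$$\mathit{Dev}^i_\Sigma(h)\cap{\uparrow_i}\mathit{Pay}(\mathit{Out}_\Sigma(h))=\emptyset .$$

It is an *SE at* $s$ if it is secure after the history $s$. It is an *SPSE at* $s$ if it is secure after every history starting in $s$. Its *outcome* is $\mathit{Out}_\Sigma(s)$, and its payoff is that of its outcome.

Payoffs do not depend on prefixes. Hence the *residual* of an SPSE after $h$, that is, its behavior from $h$ onward, is an SPSE at the last state of $h$.

## 3. Characterization of SPSE in Multi-Player Games

**Definition 2.** The *constrained SPSE existence problem* is as follows.

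- **Instance:** A game $\mathcal G$, a state $s$, and a constraint $v\subseteq I$.
- **Question:** Does some SPSE at $s$ have payoff $v$?

We use zero-sum games in which a Prover proposes plays and a Challenger deviates from them. Such games go back to [9] and are used in [2], [5]. As in [5], Prover must respect all the payoffs announced during consecutive deviations of one player. There are doubly exponentially many sets of payoffs, and the purpose of this section is to show that exponentially many suffice.

An *exit* of a play $\pi=s_0s_1\dots$ is a pair $(l,t)$ with $(s_l,t)\in E$ and $t\ne s_{l+1}$. It *leads to* $t$ and belongs to the player who controls $s_l$.

A *claim* is a tuple $(s,i,U,k)$ with $s\in S$, $i\in I$, $U\subseteq 2^I$, and *rank* $k\in[0,|S|]$. Its intended meaning is that some SPSE at $s$ prevents player $i$ from obtaining a payoff in $U$. Let $T$ be a set of claims. A play $\pi$ is *$T$-protected against* $j$ if, whenever an exit of $j$ leads to a state $t$, there is a claim $(t,j,U,k)\in T$ with ${\uparrow_j}\mathit{Pay}(\pi)\subseteq U$.

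The *retaliation game* $\Gamma_T(i,U,k)$ is played in rounds. A round starting at $s$ proceeds as follows.

1. Prover proposes a play from $s$ that has a payoff $u\notin U$ and is $T$-protected against every $j\ne i$. She loses if there is no such play.
2. Challenger either accepts, in which case Prover wins, or takes an exit of player $i$, leading to some state $t$.
3. After an exit, the first applicable rule below is used.
   - (a) If $T$ contains a claim $(t,i,U',k')$ with $U\cup{\uparrow_i}u\subseteq U'$ and $k'<k$, then Prover wins.
   - (b) If ${\uparrow_i}u\subseteq U$, then the next round starts at $t$.
   - (c) Prover loses.

If there are infinitely many rounds, the prefixes of the proposals up to the exits concatenate to a play. Prover then wins if and only if the payoff of this play is not in $U$.

We call $T$ a *certificate* if Prover wins $\Gamma_T(i,U,k)$ from $s$ for every $(s,i,U,k)\in T$. A certificate is *complete* if the outcome of every SPSE, at every state, is $T$-protected against all players.

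**Theorem 1.** *Let $\mathcal G$ be a game with Muller objectives.*

1. *If $T$ is a certificate, then every play that is $T$-protected against all players is the outcome of an SPSE.*
2. *There is a complete certificate with $2^{O(n|S|)}$ claims.*
3. *If all objectives are co-Büchi, then there is a complete certificate whose claims all have the form $(s,i,{\uparrow_i}P,k)$ with $|P|\le(|S|+1)^2$.*

*Proof.* (1) Fix a winning strategy of Prover for every claim in $T$. We define a profile in which everybody follows a current *plan*, which is initially the given play. After the first deviation, the profile also maintains an *active claim* and simulates its retaliation game, using the fixed strategy. The plan is then Prover's latest proposal.

Suppose that player $j$ takes an exit leading to $t$ from a plan with payoff $u$.

- If no claim is active, or the active claim concerns another player, then the plan is protected against $j$. We activate a claim $(t,j,U',k')\in T$ with ${\uparrow_j}u\subseteq U'$ and start its game.
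- If the active claim concerns $j$, we treat the exit as Challenger's move. Under rule (a), we activate the claim given by that rule and start its game. Under rule (b), we continue the simulation. Rule (c) cannot apply, because Prover's strategy is winning.

In every case, the claim that is active afterwards concerns $j$, and its set contains ${\uparrow_j}u$.

Now take any history, and let $u$ be the payoff of the plan at that point. Let $\rho$ extend this history, with $j$ as the only player who may deviate. If $j$ does not deviate, then $\mathit{Pay}(\rho)=u$. Otherwise, from her first deviation on, the active claim is replaced only through rule (a). Each replacement retains all members of the set and lowers the rank. So there is a last active claim, and its set $U$ contains ${\uparrow_j}u$. A suffix of $\rho$ is either a proposal in the game of this claim or the concatenation of infinitely many of its rounds. In both cases $\mathit{Pay}(\rho)\notin U$. The profile is therefore an SPSE.

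(2) Let $D_i(U)$ be the set of states $s$ at which some SPSE $\Sigma$ satisfies $\mathit{Dev}^i_\Sigma(s)\cap U=\emptyset$. Enlarging $U$ can only shrink $D_i(U)$. For each $i$-closed set $V$, fix a maximal $i$-closed set $V^*\supseteq V$ with $D_i(V^*)=D_i(V)$. Let $\mathcal U_i$ be the least family such that

- $({\uparrow_i}u)^*\in\mathcal U_i$ for every $u\subseteq I$;
- if $U\in\mathcal U_i$ and ${\uparrow_i}u\not\subseteq U$, then $(U\cup{\uparrow_i}u)^*\in\mathcal U_i$.

By maximality, each use of the second rule strictly shrinks $D_i$. Every member of $\mathcal U_i$ is thus determined by a sequence of at most $|S|+1$ payoffs. Hence

$$T=\{(s,i,U,|D_i(U)|)\mid i\in I,\ U\in\mathcal U_i,\ s\in D_i(U)\}$$

has $2^{O(n|S|)}$ elements.

Consider the outcome of an SPSE, with payoff $u$, and an exit of $j$ leading to $t$. The residual after this exit shows that $t\in D_j({\uparrow_j}u)=D_j(({\uparrow_j}u)^*)$. So the outcome is $T$-protected against all players.

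Next let $(s,i,U,k)\in T$, and let $\Sigma$ witness $s\in D_i(U)$. In each round Prover proposes $\mathit{Out}_\Sigma(h)$, where $h$ is the history built so far. This play is the outcome of a residual SPSE, so it is protected against all players. Only $i$ deviates from $\Sigma$, so neither a proposal nor an infinite concatenation has a payoff in $U$. Suppose Challenger exits to $t$ from a proposal with payoff $u$. The residual shows that $t\in D_i(U\cup{\uparrow_i}u)$. If ${\uparrow_i}u\not\subseteq U$, then rule (a) applies with $U'=(U\cup{\uparrow_i}u)^*$. Thus rule (c) never applies, and Prover wins.

(3) Let $T$ be the certificate from (2). We first show that Prover needs no memory in its retaliation games.

An $i$-closed set $U$ is closed under intersection. Indeed, if $u,u'\in U$, then one of them, say $u$, agrees with $u\cap u'$ on player $i$. So $u\cap u'=u$ or $u\prec_i u\cap u'$. For co-Büchi objectives we have $\mathit{Pay}(Z\cup Z')=\mathit{Pay}(Z)\cap\mathit{Pay}(Z')$. The sets $Z$ with $\mathit{Pay}(Z)\in U$, which are those winning for Challenger, are therefore closed under union.

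We may regard $\Gamma_T(i,U,k)$ as a finite game. Discard the proposals that allow rule (c). Any other proposal matters only through the set of pairs $(Z,t)$ such that Challenger can start the next round at $t$ after a prefix that visits exactly the states in $Z$. Keep one proposal for each starting state and each such set of pairs. Represent $(Z,t)$ by a path to $t$ colored with the elements of $Z$.

In a finite Muller game, if the winning color sets of one player are closed under union, then the opponent has a memoryless strategy that wins from her whole winning region [15]. For each $i$ and $U\in\mathcal U_i$, fix such a strategy of Prover in $\Gamma_T(i,U,|D_i(U)|)$. It uses at most one proposal per state. Let $Q_{i,U}$ consist of those payoffs $u$ of its proposals that satisfy ${\uparrow_i}u\subseteq U$. Then $|Q_{i,U}|\le|S|$.

Let $T'$ consist of all claims $(s,i,{\uparrow_i}P,k)$ for which there is a claim $(s,i,U,k)\in T$ with

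$$Q_{i,U}\subseteq P,\qquad {\uparrow_i}P\subseteq U,\qquad |P|\le(|S|+1)(|S|+1-k).$$

If $(t,j,U,k)\in T$ and ${\uparrow_j}u\subseteq U$, then $P=\{u\}\cup Q_{j,U}$ meets these conditions. So $T$-protection implies $T'$-protection.

It remains to show that $T'$ is a certificate. For a claim as above, Prover plays $\Gamma_{T'}(i,{\uparrow_i}P,k)$ with her fixed strategy for $\Gamma_T(i,U,k)$. Her proposals are legal because ${\uparrow_i}P\subseteq U$. Suppose Challenger exits to $t$ from a proposal with payoff $u$.

- If rule (a) applies in the old game through $(t,i,U',k')$, put $P'=P\cup\{u\}\cup Q_{i,U'}$. Then $(t,i,{\uparrow_i}P',k')\in T'$, so rule (a) applies in the new game.
- Otherwise rule (b) applies in the old game. Then $u\in Q_{i,U}\subseteq P$, so rule (a) or (b) applies in the new game.

An infinite sequence of rounds of the new game is thus also one of the old game. Its payoff lies outside $U$, and hence outside ${\uparrow_i}P$. ∎

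**Example 1.** Suppose that player 1 controls every state and loses every play. At $s$ she chooses between a sink with payoff $\{2,3\}$ and a state $t$. At $t$ she chooses between sinks with payoffs $\{4\}$ and $\{2\}$. There is an SPSE at $t$ with payoff $\{4\}$, which she does not prefer to $\{2,3\}$. Yet no SPSE at $s$ has payoff $\{2,3\}$, since two deviations give her $\{2\}$. This is why a claim restricts every payoff that the deviator can reach.

## 4. The Complexity of the Constrained SPSE Existence Problem

### 4.1 Upper Bounds

**Lemma 1.** *For a game $\mathcal G$ with Muller objectives and an explicitly given set $T$ of claims, the following can be decided in time $(|T|+1)\cdot2^{\mathrm{poly}(|\mathcal G|)}$:*

1. *whether Prover wins a given game $\Gamma_T(i,U,k)$ from a given state;*
2. *whether some play from $s$ with payoff $v$ is $T$-protected against all players.*

*Proof.* (1) For a payoff $u\notin U$, let $E_u$ be the set of edges $(s,s')$ such that every successor $t\ne s'$ of $s$ meets the following condition.

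- If $s\in S_j$ with $j\ne i$, then some $(t,j,U',k')\in T$ satisfies ${\uparrow_j}u\subseteq U'$.
- If $s\in S_i$, then rule (a) or (b) applies to $t$ and $u$.

The legal proposals with payoff $u$ that do not allow rule (c) are exactly the plays in $E_u$ with payoff $u$.

We let Prover reveal her proposals edge by edge. At position $s$ she announces some $u\notin U$ and moves to $(s,u)$. There she selects an edge $(s,s')\in E_u$. She loses if she cannot move. Challenger then moves to $(s',u)$ or, if $s\in S_i$, may instead move to a successor $t\ne s'$ of $s$ for which rule (b) is the applicable rule.

Give position $s$ the color $*$, and give position $(s,u)$ the colors in $\{s\}\cup u$. For an infinite play, let $Z$ and $J$ be the sets of states and of players that occur infinitely often as colors. Prover wins if either $*$ occurs infinitely often and $\mathit{Pay}(Z)\notin U$, or $*$ occurs finitely often and $\mathit{Pay}(Z)=J$.

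A winning strategy in the retaliation game can be played edge by edge in this game. Conversely, a winning strategy in this game yields a proposal in each round, by letting Challenger follow all selected edges. So the two games have the same winner.

The new game has $M=O(|S|^22^n)$ positions and $c=|S|+n+1$ colors. The latest appearance record construction [10] turns it into a parity game with $(M\,c!)^{O(1)}$ positions and $O(c)$ priorities. That game can be solved in time $(M\,c!)^{O(c)}$ [15].

(2) Keep only the edges that a protected play with payoff $v$ may use. Then search for a reachable set $Z$ that is the set of states of a closed walk and satisfies $\mathit{Pay}(Z)=v$. ∎

**Theorem 2.** *For Muller objectives, the constrained SPSE existence problem is in NEXPTIME.*

*Proof.* Guess a set $T$ of $2^{O(n|S|)}$ claims. Using Lemma 1, check that $T$ is a certificate and that some play from $s$ with payoff $v$ is $T$-protected against all players. Correctness follows from parts 1 and 2 of Theorem 1. ∎

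**Theorem 3.** *For co-Büchi objectives, the constrained SPSE existence problem is in EXPTIME.*

*Proof.* Let $T_0$ be the set of all claims of the form in Theorem 1(3). It has $2^{O(n|S|^2)}$ elements. Starting from $T=T_0$, repeatedly delete a claim $(s,i,U,k)$ such that Prover does not win $\Gamma_T(i,U,k)$ from $s$. The final set is a certificate. Enlarging $T$ can only help Prover, so the final set contains every certificate included in $T_0$, and it is therefore complete. We finish with Lemma 1(2). ∎

### 4.2 Lower Bounds

We specify objectives by giving each state $s$ a *label* $\Lambda(s)\subseteq I$.

- In a Büchi game, player $i$ has the set $B_i=\{s\mid i\in\Lambda(s)\}$. A payoff is then the **union** of the labels seen infinitely often.
- In a co-Büchi game, player $i$ has the set $C_i=\{s\mid i\notin\Lambda(s)\}$. A payoff is then their **intersection**.

Unspecified labels are empty. We write $\langle u\rangle$ for a sink with label $u$, controlled by player 1, whose only edge is a self-loop.

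Both reductions have players $x_j^0,x_j^1$ for $j\in[1,m]$. A word $a\in\{0,1\}^m$ is represented by $x(a)=\{x_1^{a_1},\dots,x_m^{a_m}\}$. We also read words as numbers, with the least significant bit first.

A *program* of length $m$ is a directed graph with layers $1,\dots,m$, whose edges go from one layer to the next. Each node carries an input bit and an output bit. A *run* is a path from layer 1 to layer $m$, and it spells an input word and an output word. Let $R(a)$ be the set of outputs of the runs of $R$ with input $a$.

**Lemma 2.** *The following hold for programs of a common length $m\ge2$.*

1. *Given programs $R_k^+,R_k^-$ for $k\in[1,N]$, it is NEXPTIME-hard to decide whether the following formula in the variables $y_b$, $b\in\{0,1\}^m$, is satisfiable:*
$$\Psi=\bigwedge_{k\in[1,N]}\ \bigwedge_{a\in\{0,1\}^m}\Bigl(\bigvee_{b\in R_k^+(a)}y_b\ \vee\bigvee_{b\in R_k^-(a)}\neg y_b\Bigr).$$
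2. *Given programs $R_1,R_2$, call $Y\subseteq\{0,1\}^m$ invariant if $R_k(a)\cap Y\ne\emptyset$ for all $a\in Y$ and $k\in\{1,2\}$. It is EXPTIME-hard to decide whether a given word $a^0$ belongs to an invariant set.*

*Proof.* (1) The following torus tiling problem is NEXPTIME-hard [1, Sect. 6.1]. The input is a set of tiles with horizontal and vertical compatibility relations, together with tiles $\theta_0,\dots,\theta_{r-1}$. The question is whether $(\mathbb Z/2^r\mathbb Z)^2$ has a compatible tiling with $\theta_l$ at $(l,0)$ for all $l<r$.

Let a word $b$ encode a cell and a tile, and let the first $2r$ bits of $a$ encode a cell $(\xi,\eta)$. Use the clauses

- $\bigvee_\theta y_{\xi,\eta,\theta}$;
- $\neg y_{\xi,\eta,\theta}\vee\neg y_{\xi+1,\eta,\theta'}$ for each horizontally incompatible pair $(\theta,\theta')$;
- $\neg y_{\xi,\eta,\theta}\vee\neg y_{\xi,\eta+1,\theta'}$ for each vertically incompatible pair $(\theta,\theta')$;
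- $y_{l,0,\theta_l}$ for each $l<r$.

A tiling satisfies these clauses for all $a$. Conversely, a satisfying assignment gives a tiling by choosing one true tile per cell, with $\theta_l$ at $(l,0)$. The index of each literal is obtained from $a$ by copying, incrementing, and writing constants. A program of bounded width does this by remembering a carry bit. Disjoint unions of these programs give $R_k^\pm$.

(2) Every language in EXPTIME is accepted by an alternating polynomial-space machine [6]. We may assume that all its computations halt and that every nonhalting configuration has two successors. Encode configurations with a fixed number of bits per cell, and let $a^0$ be the initial configuration. Let $R_k(a)$ consist of the $k$-th successor if $a$ is universal, of both successors if $a$ is existential, and of $a$ itself if $a$ is an accepting halting configuration. Otherwise let it be empty.

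A finite automaton reading two words in parallel recognizes each of these relations, and unrolling it gives a program of polynomial size. The reachable configurations from which the machine accepts form an invariant set. Conversely, by induction on the remaining running time, the machine accepts from every reachable configuration that lies in an invariant set. ∎

In the next reduction, player 1 repeatedly asks for a run of a program, and player 2 answers with a play whose payoff records the output. The possibility of asking forever forces player 2 to use every input. Her answers eventually all remain available to player 1, so they must be pairwise incomparable. This expresses that the literals selected from the clauses of $\Psi$ are consistent.

**Theorem 4.** *For Büchi objectives, the constrained SPSE existence problem is NEXPTIME-hard, even if only two players control states.*

*Proof.* We reduce from Lemma 2(1). For $k\in[1,N]$, let $R_k$ be the disjoint union of $R_k^+$ and $R_k^-$, whose nodes and runs have *type* $+$ and $-$, respectively. Let $R_0$ be a program of bounded width with $R_0(a)=\{a+1\bmod 2^m\}$, and give its nodes and runs type $0$.

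*Construction.* The players are $1$, $2$, the players $x_j^\beta$, and six further players $\mu,\tau,\varepsilon,\kappa,\lambda,\nu$. Put

$$K_0=\{\mu,\tau,\kappa\},\qquad K_-=\{\mu,\tau,\lambda\},\qquad K_+=\{\mu,\tau,\lambda,\nu\},$$

and let $w_\gamma(b)=K_\gamma\cup x(b)$ for each type $\gamma$. The only strict inclusions among these sets are

$$w_-(b)\subsetneq w_+(b).\tag{1}$$

The starting state is $s_0$, and the constraint is $v_0=I\setminus\{1,\mu\}$.

The arena is given below. In the rows for $p_z$ and $q_z$, the node $z$ ranges over all nodes of $R_0,\dots,R_N$ and has layer $j$, input bit $\alpha$, output bit $\beta$, and type $\gamma$. In the last two rows, $j$, $\beta$, and $\gamma$ are arbitrary, and $m+1$ is read as $1$.

| State | Player | Successors | Label |
|---|---|---|---|
| $s_0$ | 1 | $\langle v_0\rangle$, $o$ | |
| $o$ | 1 | $\langle\{\mu,\varepsilon\}\rangle$, $e_0,\dots,e_N$ | |
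| $e_k$ | 2 | $\langle\{\varepsilon\}\rangle$, $p_z$ for $z$ in layer 1 of $R_k$ | |
| $p_z$ | 1 | $\langle\{\mu,\varepsilon\}\rangle$, $r_j^{1-\alpha}$, $q_z$ | |
| $q_z$ | 2 | $\langle\{x_j^{1-\beta}\}\rangle$, $p_{z'}$ for each successor $z'$ of $z$, and $g_{\gamma,1}^0$ if $j=m$ | |
| $r_j^\beta$ | 2 | $\langle\{\tau\}\rangle$, $o$ | $\{\mu,\tau,x_j^\beta\}$ |
| $g_{\gamma,j}^\beta$ | 2 | $g_{\gamma,j+1}^0$, $g_{\gamma,j+1}^1$ | $K_\gamma\cup\{x_j^\beta\}$ |

We call the states $r_j^\beta$ *return states*. The states $g_{\gamma,j}^\beta$ form the *ring* of type $\gamma$. A play in this ring has a payoff consisting of $K_\gamma$ and at least one of $x_j^0,x_j^1$ for each $j$.

A play from $o$ either ends in a sink with a singleton payoff, or ends in $\langle\{\mu,\varepsilon\}\rangle$, or stays in a ring, or visits return states infinitely often. In the last two cases its payoff contains $\{\mu,\tau\}$. Player 1 loses every play, and player 2 loses every play that avoids $\langle v_0\rangle$. So in every comparison below, a deviation is profitable exactly when it yields a proper subset of the current payoff.

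*If $\Psi$ is satisfiable, then the SPSE exists.* Fix a satisfying assignment. For each $k\in[0,N]$ and each $a$, select a run of $R_k$ with input $a$. For $k\ge1$, select it so that its type and output describe a true literal. Let $P$ be the set of all $w_\gamma(b)$ such that some selected run has type $\gamma$ and output $b$. By (1), $P$ is an antichain.

Define a profile as follows.

- Player 1 moves from $s_0$ to $\langle v_0\rangle$, and from $o$ to $\langle\{\mu,\varepsilon\}\rangle$. Player 2 moves from return states to $o$.
- On the $l$-th visit to $e_k$, the players adopt a *plan*. They follow the selected run of $R_k$ with input $l\bmod 2^m$ through its states $p_z,q_z$, and then enter the ring. If the run has type $\gamma$ and output $b$, they circle through the states $g_{\gamma,j}^{b_j}$. The plan has payoff $w_\gamma(b)$, and it is dropped as soon as someone leaves it.
- When no plan is in force, player 1 moves from $p_z$ to $\langle\{\mu,\varepsilon\}\rangle$. Player 2 moves from $q_z$ to its sink, and always chooses superscript $0$ in a ring.

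Histories ending in a sink need no check. We first consider player 2.

- Under a plan with payoff $w_\gamma(b)$, a deviation gives her $\{\varepsilon\}$, some $\{x_j^{1-b_j}\}$, $\{\mu,\varepsilon\}$, or a payoff of the ring of type $\gamma$. None is a proper subset of $w_\gamma(b)$.
- At a return state, the payoff is $\{\mu,\varepsilon\}$ and her alternative is $\{\tau\}$.
- At $q_z$ without a plan, the payoff is a singleton, and no play has an empty payoff. In a ring without a plan, the payoff is minimal for that ring.
- In the remaining cases, player 1 moves to a sink at once.

Now consider player 1. She has no influence in a ring or at $q_z$ without a plan. The only payoff strictly inside $\{\mu,\varepsilon\}$ is $\{\varepsilon\}$, and player 2 never chooses that sink. This leaves the history $s_0$ and the histories with a plan in force.

From these histories, player 1 can obtain only $v_0$ (at $s_0$), $\{\mu,\varepsilon\}$, members of $P$, and payoffs of plays with infinitely many returns. All of these except $v_0$ contain $\mu$, so none is a proper subset of $v_0$. Neither $\{\mu,\varepsilon\}$ nor a member of $P$ is a proper subset of a member of $P$.

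Finally, let $u$ be the payoff of such a play with infinitely many returns, and let $b$ be any word. Some $e_k$ is visited infinitely often, so a plan with input $b$ is adopted infinitely often. Each time, player 1 leaves it through some $r_j^{1-b_j}$. Hence $x_j^{1-b_j}\in u$ for some $j$, and $u\not\subseteq w_\gamma(b)$ for every $\gamma$. The profile is therefore an SPSE with payoff $v_0$.

*If the SPSE exists, then $\Psi$ is satisfiable.* Let $\Sigma$ be an SPSE at $s_0$ with payoff $v_0$. Call a history *regular* if it starts with $s_0o$ and player 2 follows $\Sigma$ along it. Every singleton payoff of the game is a proper subset of $v_0$. So $\mathit{Dev}^1_\Sigma(h)$ contains no singleton when $h$ is regular.

**Claim A.** *After a regular history ending in $e_k$, the outcome follows a run of $R_k$ into a ring. If the run has type $\gamma$ and output $b$, the payoff is $w_\gamma(b)$.*

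The payoff is not a singleton. It is not $\{\mu,\varepsilon\}$, since player 2 could obtain $\{\varepsilon\}$ at $e_k$. So it contains $\{\mu,\tau\}$. The outcome then visits no return state, since player 2 could obtain $\{\tau\}$ there. Hence it follows a run into a ring. At its state $q_z$ in layer $j$, player 2 could obtain $\{x_j^{1-b_j}\}$, so the payoff does not contain $x_j^{1-b_j}$. This proves Claim A.

Among the regular histories ending in $o$, choose $h$ so that $F=\mathit{Dev}^1_\Sigma(h)$ is minimal under inclusion. Let $H$ be the set of regular histories that extend or equal $h$ and end in $o$. The set $\mathit{Dev}^1_\Sigma$ can only shrink along a regular history, so it equals $F$ throughout $H$. Put

$$P=\{\mathit{Pay}(\mathit{Out}_\Sigma(h'e_k))\mid h'\in H,\ k\in[0,N]\}\subseteq F.$$

After $h'e_k$, player 1 can move to a return state at her first turn. Player 2 then moves to $o$, since the other successor has a singleton payoff. The resulting history is in $H$, so $F\subseteq\mathit{Dev}^1_\Sigma(h'e_k)$. As $\Sigma$ is secure after $h'e_k$, we conclude that

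$$\text{no member of }F\text{ is a proper subset of a member of }P.\tag{2}$$

**Claim B.** *If $w_0(a)\in P$ and $k\in[0,N]$, then for some $h'\in H$ the outcome after $h'e_k$ follows a run with input $a$.*

Suppose not. Starting from $h$, player 1 repeats the following forever. She moves to $e_k$ and follows the outcome up to a state $p_z$ whose input bit $\alpha$ differs from $a_j$, where $j$ is the layer of $z$. She then moves to $r_j^{1-\alpha}=r_j^{a_j}$, and player 2 moves to $o$. The payoff of this play belongs to $F$ and is contained in $\{\mu,\tau\}\cup x(a)\subsetneq w_0(a)$. This contradicts (2) and proves Claim B.

By Claim A, $P$ contains some $w_0(a)$. By both claims with $k=0$, it then contains $w_0(a+1\bmod 2^m)$. So it contains $w_0(a)$ for every $a$. By both claims with $k\ge1$, every clause of $\Psi$ has a literal $y_b$ with $w_+(b)\in P$ or a literal $\neg y_b$ with $w_-(b)\in P$. By (1) and (2), $P$ never contains both $w_+(b)$ and $w_-(b)$. Making $y_b$ true exactly when $w_+(b)\in P$ therefore satisfies $\Psi$. ∎

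The number two in Theorem 4 is optimal. Suppose one player controls every state. She can follow a play whose payoff is maximal for her, and choose a new such play after each deviation. So SE and SPSE have the same payoffs, and the co-NP bound of [11] applies. On the other hand, no NEXPTIME-hard problem lies in NP or co-NP, since either would imply NP = NEXPTIME, contrary to the nondeterministic time hierarchy theorem.

For co-Büchi objectives we let two players take turns in asking for runs. As in Ummels's reduction for Nash equilibria [14], a player who represents a literal has an exit that she takes unless she wins.

**Theorem 5.** *For co-Büchi objectives, the constrained SPSE existence problem is EXPTIME-hard.*

*Proof.* We reduce from Lemma 2(2).

*Construction.* The players are $1,2,f,\kappa_1,\kappa_2$ and the members of $X=\{x_j^\beta\mid j\in[1,m],\ \beta\in\{0,1\}\}$. Put

$$w_c(a)=\{\kappa_c\}\cup x(a),\qquad v_0=w_1(a^0)\cup\{f\},\qquad \top=I\setminus\{f\}.$$

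The starting state is $s_0$, and the constraint is $v_0$. In the table, $c,k\in\{1,2\}$ and $d=3-c$. The other conventions are those of the preceding proof.

| State | Player | Successors |
|---|---|---|
| $s_0$ | 1 | $\langle v_0\rangle$, $e_{1,1}$, $e_{1,2}$ |
| $o_c$ | $c$ | $g_c$, $e_{c,1}$, $e_{c,2}$ |
| $e_{c,k}$ | $\kappa_d$ | $\langle\top\rangle$, $p_{c,z}$ for $z$ in layer 1 of $R_k$ |
| $p_{c,z}$ | $c$ | $\langle\{\kappa_c,x_j^{1-\alpha}\}\rangle$, $q_{c,z}$ |
| $q_{c,z}$ | $x_j^\beta$ | $\langle\top\rangle$, $p_{c,z'}$ for each successor $z'$ of $z$, and $o_d$ if $j=m$ |
| $g_c$ | $\kappa_c$ | $\langle\top\rangle$, $g_{c,1}^0$, $g_{c,1}^1$ |
| $g_{c,j}^\beta$ | $x_j^\beta$ | $\langle\top\rangle$, $g_{c,j+1}^0$, $g_{c,j+1}^1$ |

The state $g_{c,j}^\beta$ has label $\{\kappa_c\}\cup(X\setminus\{x_j^{1-\beta}\})$, and these states form ring $c$. A play that stays in ring $c$ has a payoff consisting of $\kappa_c$ and at most one of $x_j^0,x_j^1$ for each $j$. A play that reaches neither a sink nor a ring has payoff $\emptyset$. Players 1 and 2 win only in $\langle\top\rangle$.

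*If $a^0$ lies in an invariant set $Y$, then the SPSE exists.* Everybody follows a plan, which has a *holder* in $\{1,2\}$ and a *value* in $Y$. The first plan goes from $s_0$ to $\langle v_0\rangle$ and has holder 1 and value $a^0$.

Suppose the holder $c$ of a plan with value $a$ deviates to $e_{c,k}$. The new plan follows a run of $R_k$ with input $a$ and some output $b\in Y$. It then passes through $o_d$ and $g_d$ and circles through the states $g_{d,j}^{b_j}$. It has holder $d$, value $b$, and payoff $w_d(b)$.

If a player outside $\{1,2\}$ leaves a plan, everybody switches permanently to a *default mode*. In this mode, players 1 and 2 move from $p_{c,z}$ to $q_{c,z}$ and from $o_c$ to $g_c$. All other players move to $\langle\top\rangle$.

In the default mode, the payoff from every non-sink state is $\top$, which is best possible for players 1 and 2. No other player can avoid $\top$ alone. She cannot reach another sink, and every play that avoids the sinks meets states of at least two players outside $\{1,2\}$.

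Now suppose a plan with holder $d$, value $b$, and payoff $v$ is in force, and let $c=3-d$.

- A player outside $\{1,2\}$ who controls a state of the plan belongs to $v$. By deviating she obtains $\top\not\subseteq v$.
- Player $c$ can deviate only to a sink whose payoff contains $\kappa_c\notin v$, and she still loses.
- Player $d$ can deviate only to some $e_{d,k}$. She then obtains some $\{\kappa_d,x_j^{1-b_j}\}$ or some $w_c(b')$. Neither is a subset of $v$, and she still loses.

The profile is therefore an SPSE with payoff $v_0$.

*If the SPSE exists, then $a^0$ lies in an invariant set.* Let $Y$ consist of $a^0$ and all words $a$ such that, for some $c$, there is an SPSE at $o_c$ with payoff $w_c(a)$. Take $a\in Y$ and a witnessing SPSE. For $a^0$, use the given SPSE at $s_0$ and $c=1$. Its payoff $v$ satisfies $w_c(a)\subseteq v$ and $c\notin v$.

Fix $k$, and let $u$ be the payoff of the outcome after player $c$ moves to $e_{c,k}$. This move is not profitable, so $u\ne\top$. We have $\kappa_d\in u$, since otherwise $\kappa_d$ would move to $\langle\top\rangle$. Hence the outcome ends neither in $\langle\top\rangle$ nor in a sink $\langle\{\kappa_c,x_j^\beta\}\rangle$. It thus follows a whole run of $R_k$ to $o_d$.

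The input of this run is $a$. Indeed, a mismatch in layer $j$ would let player $c$ obtain $\{\kappa_c,x_j^{a_j}\}\subsetneq v$. Let $b$ be the output. Each player $x_j^{b_j}$ could move to $\langle\top\rangle$ along the run, so she belongs to $u$. Thus $w_d(b)\subseteq u$.

Since $m\ge2$, $u\ne\top$, and $\langle v_0\rangle$ is no longer reachable, $u$ is a payoff of ring $d$. So $u=w_d(b)$, and the residual at $o_d$ shows that $b\in Y$. Hence $Y$ is invariant. ∎

The last theorem shows that the complexity does not come from the form of the constraint. Its proof uses a version of Solan and Vieille's game without a subgame-perfect equilibrium [12].

**Theorem 6.** *Consider the problems of deciding whether a given state has*

1. *an SPSE in which a given player wins;*
2. *an SPSE in which all players win;*
3. *an SPSE.*

*Each is NEXPTIME-complete for Büchi, parity, Streett, Rabin, and Muller objectives, even if only two players control states. Each is EXPTIME-complete for co-Büchi objectives.*

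*Proof.* The upper bounds follow from Theorems 2 and 3 by guessing or enumerating the payoff.

For the lower bounds, let $\mathcal G$ be the game of Theorem 4 or 5. It has a player $f$ who wins exactly the plays with payoff $v_0$, namely player 2 in the case of Theorem 4. This proves hardness of problem 1.

Call an SPSE at $s_0$ *good* if $f$ wins. Let $\ell$ be a player who loses every play of $\mathcal G$. In the Büchi game we take player 1, and in the co-Büchi game we add a player who occurs in no label. We extend $\mathcal G$ by some sinks, a state $t_1$ controlled by $\ell$, and a state $t_2$ controlled by $f$. The new starting state is $t_1$.

*Problem 2.* Give $t_1$ the successors $\langle I\rangle$ and $t_2$. Give $t_2$ the successors $\langle\{f,\ell\}\rangle$ and $s_0$.

Suppose an SPSE at $t_1$ has payoff $I$. Since $\ell$ prefers $\{f,\ell\}$ to $I$, player $f$ moves from $t_2$ to $s_0$. She wins the resulting play, since otherwise she would choose the sink. So the residual at $s_0$ is good.

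Conversely, extend a good SPSE by the moves from $t_1$ to $\langle I\rangle$ and from $t_2$ to $s_0$. Player $\ell$ loses if she deviates at $t_1$. Player $f$ does not prefer $\{f,\ell\}$ to $v_0$, since $f\in v_0$ and $\ell\notin v_0$. So this is an SPSE with payoff $I$.

*Problem 3.* Add a player $\zeta$ who occurs in no label of $\mathcal G$. Give $t_1$ the successors $\langle\{\zeta\}\rangle$ and $t_2$. Give $t_2$ the successors $\langle\{f,\ell,\zeta\}\rangle$, $t_1$, and $s_0$. Label both $t_1$ and $t_2$ with $\{f,\zeta\}$.

Extend a good SPSE by always moving from $t_1$ to $t_2$ and from $t_2$ to $s_0$. A deviation that enters $\mathcal G$ is not profitable. A deviation that stays outside $\mathcal G$ yields a payoff containing $\zeta\notin v_0$. It also does not turn the deviator from a loser into a winner, since $f$ already wins and $\ell$ can obtain only $\{\zeta\}$ in this way. So this is an SPSE at $t_1$.

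Conversely, suppose that there is an SPSE at $t_1$ but no good SPSE. After any history ending in $t_2$, player $f$ wins the outcome, since she could move to $\langle\{f,\ell,\zeta\}\rangle$. The outcome therefore enters neither $\mathcal G$ nor $\langle\{\zeta\}\rangle$. It does not alternate between $t_1$ and $t_2$ forever, since $\ell$ prefers $\{\zeta\}$ to $\{f,\zeta\}$. So its payoff is $\{f,\ell,\zeta\}$.

It follows that $\ell$ always moves from $t_1$ to $t_2$, since that move makes her win and the other does not. But then $f$ can return to $t_1$ forever and obtain $\{f,\zeta\}$, which she prefers to $\{f,\ell,\zeta\}$. This is a contradiction. ∎

## 5. Conclusion

Requiring credible retaliation makes the existence of a secure equilibrium NEXPTIME-complete for Büchi, parity, Streett, Rabin, and Muller objectives, and EXPTIME-complete for co-Büchi objectives, with or without a constraint. Our reductions use an unbounded number of players, and in the co-Büchi reduction unboundedly many of them control states. We have not determined the complexity when these numbers are fixed.
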